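# Learning and Drift in a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins (1997) showed that agents who respond to their last opponent can stabilise a mixed equilibrium, although in equilibrium they earn no more than agents who never learn. We ask whether they survive random drift in populations of size $N$. We treat rescaled zero-sum games with a completely mixed equilibrium, under a definiteness condition and a genericity condition. A single learner introduced at equilibrium becomes established with probability of order $N^{-1/2}$, and $k$ learners do so with probability tending to one exactly when $k/\sqrt N\to\infty$. The equilibrium then lasts for an exponentially long time, against a time $O(N)$ without learners. For best-reply learners, the conditions hold in almost all $2\times2$ games without a pure equilibrium and almost all zero-sum rock-scissors-paper games.

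# 1 Introduction

A learning rule that brings play to a mixed equilibrium removes its own advantage. In the model of Hopkins (1997), agents programmed to pure strategies live alongside learners, who play a best reply to their previous opponent. Selection among these types converges in games where selection alone does not. However, it converges to a continuum of rest points, along which the share of learners varies and all types earn the same. In a finite population that share will wander. One might expect the learners to be lost with substantial probability, and stability with them.

We show that in a class of competitive games this expectation is wrong. Selection is a continuous-time Moran process without mutation. The game is zero-sum up to rescaling and has a completely mixed equilibrium, learners gain from every departure from that equilibrium, and a certain tie is excluded (A1–A3 below). Suppose that the programmed types start with shares bounded away from zero, that there are $k$ learners, and that play is at distance $r$ from equilibrium. Then the probability that the learners outlive one of the programmed types is of order

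$$\min\{1,\;k(N^{-1/2}+r^2)\},$$

and it tends to one exactly when the second entry tends to infinity. Given that they do so, with probability tending to one they reach, in one population, approximately the largest share compatible with equilibrium. Play then stays near equilibrium for an exponentially long time.

It is known that drift along a continuum of equilibria can decide the outcome of evolution (Binmore and Samuelson, 1999). The closest work is on "quasi-neutral" competition, where demographic noise favours one of two equally fit types (Parsons and Quince, 2007; Kogan et al., 2014; Constable et al., 2016). There the process is projected onto an attracting manifold of rest points, in the manner of Katzenberger (1991), and the induced advantage is of order $1/N$. So are the invasion probabilities that Constable et al. find in their quasi-neutral case. This method does not apply here, because the continuum stops attracting just where the learners disappear.

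A second literature shows that noise destroys neutral cycles in a time of order $N$ (Reichenbach et al., 2006; Dobrinevski and Frey, 2012), while coexistence is protected if the payoffs themselves make it stable (Claussen and Traulsen, 2008). In our model the game stays the same, and the noise brings about the protected state. The order $N^{-1/2}$ is familiar for advantageous recessive genes (Kimura, 1962), but those have a strict advantage at every intermediate frequency. Learners have none at any point of the continuum.

# 2 Learning, Selection and Drift

There are two populations of $N$ agents, each with $n\ge2$ strategies. When $i$ meets $j$, the member of the first population receives $a_{ij}>0$ and the member of the second $b_{ji}>0$. The game has a completely mixed equilibrium $(z^*,w^*)$, with payoffs $\nu_1,\nu_2$. Thus all entries of $Aw^*$ equal $\nu_1$, and all entries of $Bz^*$ equal $\nu_2$.

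Type $i\in\{1,\dots,n\}$ always plays $i$, and type $0$ learns. A learner in the first population whose last opponent played $j$ plays $i$ with probability $P_{ij}$. The matrix $Q$ describes learners in the second population in the same way. Hopkins's rule is the case where $P$ and $Q$ choose best replies. Put $p^*=Pw^*$ and $q^*=Qz^*$, and let $\mathbf R^n_0$ be the set of vectors whose entries sum to zero. We assume the following throughout.

**A1.** For some $\omega>0$, $\ \xi\cdot A\eta+\omega\,\eta\cdot B\xi=0$ for all $\xi,\eta\in\mathbf R_0^n$.

**A2.** The forms $m_1(\eta)=P\eta\cdot A\eta$ and $m_2(\xi)=Q\xi\cdot B\xi$ are positive definite on $\mathbf R^n_0$.

**A3.** Each of $\max_i p_i^*/z_i^*$ and $\max_j q_j^*/w_j^*$ is attained at only one index.

A1 says that the game is a rescaled zero-sum game. A2 says that against any $w\ne w^*$ a learner earns more than an agent who always plays $p^*$, and likewise in the second population. By A3 both maxima exceed one. We denote their reciprocals by $\bar\alpha,\bar\beta<1$.

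The state consists of the shares $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$. We write $\alpha=x_0$ and $\beta=y_0$ for the shares of learners. Play proceeds in rounds, from arbitrary fixed initial actions. In each round every agent independently draws an opponent from the other population, observes that opponent's action, and collects the payoff. As in Hopkins (1997), learning is infinitely faster than selection, so fitness is limiting expected payoff. His formulas for fitness remain exact in a finite population.

**Lemma 1** *If $\alpha\beta<1$, expected play converges to the unique solution of*

$$z_i=x_i+\alpha(Pw)_i,\qquad w_j=y_j+\beta(Qz)_j, \tag{1}$$

*which is smooth in the state. Fitnesses in the first population are $\pi_i=(Aw)_i$ and $\pi_0=Pw\cdot Aw$, and similarly in the second.*

**Proof:** Expected play evolves by iterating (1), and two iterations contract $\ell_1$ distances by the factor $\alpha\beta$. The actions of one population in a given round depend on the draws made in that population one round earlier, in the other population two rounds earlier, and so on. The actions of the other population depend on the complementary draws. A learner's action is therefore independent of her current opponent's, which gives the payoffs. $\square$

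Each agent gives birth at a rate equal to her fitness, and the child replaces a random member of her population (Moran, 1958). In the first population, type $\sigma$ thus replaces type $\sigma'$ at rate $Nx_\sigma x_{\sigma'}\pi_\sigma$. The state $\alpha=\beta=1$ is absorbing. The expected motion is Hopkins's continuous-time dynamic,

$$\dot x_\sigma=x_\sigma(\pi_\sigma-z\cdot Aw), \tag{2}$$

with the analogous equation for $y$. A dot always denotes differentiation along (2).

For a function $f$ of the state, let $\Delta f$ be its change in a jump. Summing over possible jumps, define

$$\mathcal Gf=\sum\text{rate}\cdot\Delta f,\qquad \Gamma(f,g)=\sum\text{rate}\cdot\Delta f\,\Delta g,\qquad \Gamma f=\Gamma(f,f).$$

Then $\mathcal G(fg)=f\mathcal Gg+g\mathcal Gf+\Gamma(f,g)$. The total rate is $O(N)$, so $\mathcal Gf=\dot f+O(1/N)$ on compact sets where $f$ is smooth. The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

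From now on $\xi=z-z^*$, $\eta=w-w^*$ and $r=|\xi|+|\eta|$. Define $H=H_1+\omega H_2$, where

$$H_1=\sum_{i=1}^n z_i^*\log\frac{z_i^*}{x_i},\qquad H_2=\sum_{j=1}^n w_j^*\log\frac{w_j^*}{y_j}.$$

We have $\dot H=\xi\cdot A\eta+\omega\,\eta\cdot B\xi=0$. This is the constant of motion of Hofbauer and Sigmund (1988), which Hopkins also uses. Jensen's inequality gives $H\ge\alpha+\omega\beta$.

Let $\tau$ be the first time at which some programmed type is extinct.

**Proposition 1** *From every initial state, $\mathbb E\tau\le CN$.*

**Proof:** Let $X_\ell$ run over the $2n$ programmed shares. Put $U=\prod X_\ell^{e_\ell}$, with exponents proportional to $(z^*,\omega w^*)$ and summing to $1/2$. Before $\tau$, a jump multiplies each $X_\ell$ by some $1+s_\ell$ with $|s_\ell|\le1$. By the inequality of arithmetic and geometric means,

$$\prod(1+s_\ell)^{e_\ell}\le\sum2e_\ell\sqrt{1+s_\ell}\le1+\sum e_\ell\,(s_\ell-s_\ell^2/8).$$

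When we sum over jumps, the linear terms cancel because $\dot H=0$. Hence $\mathcal GU\le-cU\sum_\ell(1-X_\ell)/(NX_\ell)$. The smallest share is at most $1/2$ and at most $U$, so $\mathcal GU\le-c/N$. Since $0\le U\le1$, the result follows from Dynkin's formula. $\square$

We say that *the learners survive* if $\alpha+\beta>0$ at time $\tau$. If they do not, some strategy is never played again and the equilibrium is lost for good. In particular, without learners it is lost in expected time $O(N)$.

# 3 Equilibrium

Let $p_1,\dots,p_n$ be the unit vectors and let $p_0=p^*$, so that $p_\sigma$ is what type $\sigma$ plays in equilibrium. Put $u=\sum_\sigma x_\sigma p_\sigma-z^*$, and define $v$ likewise for the second population. By (1),

$$\xi=u+\alpha P\eta,\qquad \eta=v+\beta Q\xi. \tag{3}$$

Thus $r\asymp|u|+|v|$ when $\alpha\beta$ is bounded away from one. Equilibrium play occurs on the rectangle of states

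$$x=(\alpha,\,z^*-\alpha p^*),\qquad y=(\beta,\,w^*-\beta q^*),\qquad 0\le\alpha\le\bar\alpha,\quad0\le\beta\le\bar\beta. \tag{4}$$

We need a measure of distance from this rectangle which stays smooth when a type dies out. The information projection of Csiszár (1975) provides one. Put

$$Z(x,\lambda)=\sum_{\sigma=0}^n x_\sigma e^{\lambda\cdot(p_\sigma-z^*)},\qquad V_1(x)=-\log\inf_{\lambda\in\mathbf R^n_0}Z(x,\lambda).$$

Define $V_2(y)$ likewise, and let $V=V_1+\omega V_2$.

**Lemma 2** *The function $V$ is smooth on the relatively open set where it is finite. Its sublevel sets are compact, and on each of them*

$$V\asymp r^2,\qquad|\nabla V|\le Cr,\qquad-\dot V\asymp\alpha|\eta|^2+\beta|\xi|^2,\qquad\alpha+\beta\ge c\min\{1,H-V\},$$

*where gradients are taken along the state space. Where $H<\infty$, we have $H-V=\alpha g_1+\beta g_2$ with $g_1,g_2$ smooth and positive.*

**Proof:** If $z^*$ is outside the convex hull of $\{p_\sigma:x_\sigma>0\}$, separation gives $V_1=\infty$. Otherwise $z^*$ is an average of these points, with weights of the form (4). By A3 such weights omit at most one type, which is either type $0$ or a type $i$ with $p_i^*>0$. The remaining points affinely span the hyperplane $\sum z_i=1$. So $z^*$ is interior to the hull, $\alpha<1$, and $Z(x,\cdot)$ is coercive with positive definite Hessian. These properties persist at nearby states, and the implicit function theorem gives a smooth minimiser $\lambda(x)$. Sublevel sets are compact because $V_1$ is lower semicontinuous.

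At $\lambda=0$ the function $\log Z$ vanishes and has gradient $u$. On a sublevel set, therefore, $|\lambda(x)|\asymp|u|$ and $V_1\asymp|u|^2$. By the envelope theorem,

$$\partial V_1/\partial x_\sigma=-e^{\lambda\cdot(p_\sigma-z^*)}/Z=-1+O(|u|),$$

which gives the gradient bound.

Let $\hat x_\sigma=x_\sigma e^{\lambda\cdot(p_\sigma-z^*)}/Z$. The first order condition says that $\hat x=(\hat\alpha,z^*-\hat\alpha p^*)$. Here $\hat\alpha\asymp\alpha$ and $|\hat\alpha-\alpha|\le Cr$. Since $\pi_0=p^*\cdot Aw+m_1(\eta)$,

$$\dot V_1=-\sum_\sigma\hat x_\sigma(\pi_\sigma-z\cdot Aw)=\xi\cdot A\eta-\hat\alpha\,m_1(\eta).$$

By A1, $\dot V=-\hat\alpha m_1(\eta)-\omega\hat\beta m_2(\xi)$, and A2 gives the third estimate.

Finally, average the identity $\log(\hat x_i/x_i)=\lambda\cdot(p_i-z^*)+V_1$ with weights $z_i^*$. This gives

$$H_1-V_1=-\sum_i z_i^*\log(1-\hat\alpha p_i^*/z_i^*).$$

If $V_1<\infty$ and some $x_i=0$, then $\hat\alpha=\bar\alpha$ and both sides are infinite. For $\hat\alpha<\bar\alpha$ the right side is $\hat\alpha$ times a smooth positive function. The remaining claims follow. $\square$

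When only one population has learners, $\dot V$ controls only one of $\xi$ and $\eta$. We repair this with a small cross term, a standard device for partially damped oscillations (see Villani, 2009). Fix $R\ge1$, on which constants may now depend, and let $\Omega=\{V\le R+3\}$.

**Lemma 3** *There is a smooth function $W$ such that, on $\Omega$,*

$$V/2\le W\le2V,\qquad|\nabla W|\le Cr,\qquad-\dot W\asymp(\alpha+\beta)W.$$

*On $\{H\le R+3\}$, the function $S=H-W$ equals $\alpha\tilde g_1+\beta\tilde g_2$ with $\tilde g_1,\tilde g_2$ smooth and positive.*

**Proof:** Let $J=u\cdot Av$ and $W=V+\varepsilon_1(\alpha-\beta)J$. For small $\varepsilon_1>0$, everything except the estimate of $\dot W$ is immediate from Lemma 2.

Let $\Sigma_1$ be the covariance matrix of $p_\sigma$ under $x$, and let $\Sigma_2$ be its counterpart under $y$. Equation (2) gives

$$\dot u=\Sigma_1A\eta+O(\alpha|\eta|^2),\qquad\dot\alpha=O(\alpha|\eta|),$$

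and similarly for $v$ and $\beta$. Write $D=\alpha|\eta|^2+\beta|\xi|^2$. By A1 and (3),

$$\dot J=\dot u\cdot Av-\omega\,\dot v\cdot Bu=A\eta\cdot\Sigma_1A\eta-\omega\,B\xi\cdot\Sigma_2B\xi+O(|\xi||\eta|+D).$$

By A2, $A\eta$ is not a constant vector unless $\eta=0$. The points $p_\sigma$ that are present span the hyperplane, so by compactness $A\eta\cdot\Sigma_1A\eta\asymp|\eta|^2$. Likewise $B\xi\cdot\Sigma_2B\xi\asymp|\xi|^2$. Absorbing the products $|\xi||\eta|$ by Young's inequality, we obtain

$$\frac d{dt}(\alpha J)\le-c\alpha|\xi|^2+CD,\qquad\frac d{dt}(-\beta J)\le-c\beta|\eta|^2+CD.$$

Since $\dot V\le-cD$, a small $\varepsilon_1$ gives $\dot W\le-c(\alpha+\beta)r^2$. Every term of $\dot W$ is $O((\alpha+\beta)r^2)$, which gives the reverse bound. $\square$

The conserved quantity has now been split as $H=S+W$, where $S\asymp\alpha+\beta$ measures the learners and $W\asymp r^2$ measures the oscillation. Selection converts the second into the first.

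# 4 Survival

A rough calculation suggests what to expect. Drift feeds the oscillation at a rate of order $1/N$, and learners remove it at a rate of order $SW$. In balance, then, $S$ gains at a rate of order $1/N$, however small it is. This acts like immigration into a critical branching process, and enough immigration makes zero inaccessible (Feller, 1951). The balance takes a time $1/S$ to form, while drift can eliminate the learners in a time $NS$. The two are equal at $S=N^{-1/2}$. The proof below does not rely on this approximation.

**Proposition 2** *Assume A1–A3 and fix $\varepsilon_0>0$. Consider initial states in which every programmed type has share at least $\varepsilon_0$, there are $k\ge1$ learners in all, and $r=r_0$. Let $\phi$ be the probability that the learners survive, and put*

$$\Lambda=k\,(N^{-1/2}+r_0^2).$$

*(i) For all large $N$, uniformly over these states, $\phi\asymp\min\{1,\Lambda\}$.*

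*(ii) Along any sequence of these states with $N\to\infty$, $\phi\to1$ if and only if $\Lambda\to\infty$.*

*(iii) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, conditional on survival and with probability tending uniformly to one,*

$$r\le\varepsilon\quad\text{and}\quad\min\{|\alpha-\bar\alpha|,|\beta-\bar\beta|\}\le\varepsilon\qquad\text{throughout }[\tau,\ \tau+e^{c_\varepsilon N}].$$

**Proof:** Choose $R\ge1$ so that $H\le R$ at all the initial states. Take $N$ so large that a jump from $\{V\le R+2\}$ stays in $\Omega$, and a jump from $\{H\le R+2\}$ changes $H$ by less than $1/2$. Put

$$h=H+N^{-1/2},\qquad\Theta=NSh.$$

Thus $\Theta=0$ exactly when the learners are extinct. Initially $S\asymp k/N$ and $W\asymp r_0^2$, and $k^2/N\le\Lambda^2$. So the initial value satisfies

$$c\Lambda\le\Theta_0\le C(\Lambda+\Lambda^2). \tag{5}$$

*Step 1: estimates for the jumps.* Write $W_N=W+N^{-2}$. On $\{V\le R+2\}$, Lemma 3 gives

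$$|\Delta W|\le C\sqrt{W_N}/N,\qquad\mathcal GW\le-c(\alpha+\beta)W+C/N. \tag{6}$$

For the rest of this step suppose that $H\le R+2$. Since $\dot H=0$, Taylor's formula gives

$$N\mathcal GH=\sum_{i=1}^n\frac{z_i^*}{2x_i}\sum_{\sigma\ne i}x_\sigma(\pi_i+\pi_\sigma)+\omega\,(\text{the same for }y)+O(1/N)\asymp1. \tag{7}$$

The product rule, applied to $S=\alpha\tilde g_1+\beta\tilde g_2$, gives $\mathcal GS=-\dot W+O(S/N)$.

Jumps which change the number of learners have total rate at most $CNS$. For these, $|\Delta H|\le C/N$, and $\Delta H$ has the sign of the change. Also $\Delta S=\pm\tilde g_i/N+O(S/N)$, with the same sign and with $\tilde g_i$ evaluated after the jump. For all other jumps, since $|x_i-z_i^*|\le|u|+\alpha$,

$$|\Delta S|\le CS/N,\qquad|\Delta H|\le C(r+S+1/N)/N\le C\sqrt h/N. \tag{8}$$

Using $S\le h\le C$, we deduce that

$$\Gamma H\le Ch/N,\qquad-CS\sqrt h\le N\Gamma(S,H)\le CS,\qquad|\Delta\Theta|\le Ch,\qquad\Gamma\Theta\le C\Theta h. \tag{9}$$

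It follows that $\mathcal G\Theta=N\big(h\,\mathcal GS+S\,\mathcal GH+\Gamma(S,H)\big)$ lies between $c(\Theta W+S)-CS\sqrt h$ and $C(\Theta W+S)$. As $S=\Theta/(Nh)$ and $h\ge N^{-1/2}$,

$$\Theta h\left[c\left(\frac Wh+\frac1{Nh^2}\right)-CN^{-1/4}\right]\le\mathcal G\Theta\le C\Theta h. \tag{10}$$

Finally, let $Y=(\max\{H-R,0\})^2$. Then $\mathcal GY\le C/N$, and $\mathcal GY=0$ if $H<1/2$. If $H\ge1/2$ and a learner is alive, then $c\le\Theta\le CN$.

*Step 2: the upper bound.* Fix $M>0$. Let $T_M$ be the first time that $\Theta=0$, or $\Theta\ge M$, or $H\ge R+1$. This time precedes $\tau$. Before it, $S\le\sqrt{M/N}$. So for large $N$ the death of a learner lowers $S$ by at least $c/N$. It also lowers $H$, and therefore lowers $\Theta$ by at least $ch$. Such deaths occur at rate at least $cNS$.

Use $e^{-s}\ge1-s+s^2/2$ for $s\le0$, and $e^{-s}\ge1-s$ otherwise. By (10),

$$\mathcal Ge^{-\mu\Theta}\ge(c\mu^2-C\mu)\,e^{-\mu\Theta}\,\Theta h\ge e^{-\mu\Theta}\,\Theta h$$

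for a large constant $\mu$ which does not depend on $M$. Where $H\ge1/2$, the right side is bounded away from zero, and so exceeds $\mathcal GY$ for large $N$. Hence $1-e^{-\mu\Theta}+Y$ is a nonnegative supermartingale up to $T_M$. Optional stopping gives

$$\phi\le\Pr\big(\Theta(T_M)>0\big)\le\frac{1-e^{-\mu\Theta_0}}{1-e^{-\mu M}}. \tag{11}$$

*Step 3: the learners absorb the oscillation.* Fix $K\ge2$ and let

$$\mathcal I_K=\{KN^{-1/2}\le H<R+1,\ \ W\le H/K\}.$$

Stop the process when it enters $\mathcal I_K$, or $\Theta=0$, or $H\ge R+1$. Let $\mathcal A_K$ be the event that it stops in $\mathcal I_K$. Before it stops, $W/h+1/(Nh^2)\ge(K+1)^{-2}$. So (10) gives $\mathcal G\Theta\ge c_K\Theta h$ for large $N$.

Let $f(\Theta)=(1+\kappa\Theta)^{-1/4}$, with $0<\kappa\le1$. The jumps of $\Theta$ are bounded, so $f''\le C\kappa|f'(\Theta)|$ over the range of a jump. By (9), a small $\kappa=\kappa(K)$ gives

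$$\mathcal Gf(\Theta)\le-\tfrac12c_K|f'(\Theta)|\,\Theta h.$$

Where $H\ge1/2$, this is at most $-c_K'N^{-1/4}$. Hence $f(\Theta)+N^{2/3}Y$ is a supermartingale for large $N$. Its final value is at least one off $\mathcal A_K$, and at least $N^{2/3}$ if $H\ge R+1$. Thus

$$\Pr(\mathcal A_K)\ge1-(1+\kappa\Theta_0)^{-1/4},\qquad\Pr(\text{stop with }H\ge R+1)\le N^{-2/3}. \tag{12}$$

*Step 4: from $\mathcal I_K$ to time $\tau$.* We claim that there are constants $\theta,C>0$, independent of $K$, such that from any state in $\mathcal I_K$ and for $0<\delta\le1/4$,

$$\Pr(\text{at time }\tau\text{ the state is in }\Omega\text{ and }W\le\delta)\ge1-C\delta^{-2}K^{-\theta}. \tag{13}$$

Since $H=\infty$ at $\tau$, this event implies survival, by Lemma 2.

Let $L=\psi(H)$, where $\psi$ is smooth and nondecreasing, $\psi(s)=s$ for $s\le1/2$, $\psi(s)\le s$ everywhere, and $\psi$ is constant on $[1,\infty]$. For constants $\rho\le1/4$ and $K_0\ge1$, to be chosen in that order, let

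$$\mathcal C=\Omega\cap\{W\le\rho L,\ L\ge K_0N^{-1/2}\},\qquad F=(\sqrt NL)^{-\theta}+(W/L)^2.$$

Consider first the states in $\mathcal C$ with $H\le\rho$. Here $L=H$, and $r,\alpha,\beta$ are $O(\rho)$. By (7),

$$N\mathcal GH=(n-1)(\nu_1+\omega\nu_2)+O(\rho+1/N).$$

Up to a relative error $O(\rho+1/N)$, the number of learners in the first population changes at rate $2\nu_1N\alpha$, and each change moves $H$ by $1/N$. In the second population the rate is $2\nu_2N\beta$ and the move is $\omega/N$. By (8), the other jumps contribute $O(W+H^2+N^{-2})$ to $N\Gamma H$. Put $\bar\nu=\max\{\nu_1,\omega\nu_2\}$. Since $\alpha+\omega\beta\le H$,

$$N\Gamma H\le\big(2\bar\nu+O(\rho+1/N)\big)H.$$

The decisive fact is that $\bar\nu<(n-1)(\nu_1+\omega\nu_2)$, whatever the payoffs. Choose $\theta\in(0,1)$ so that $(1+\theta)\bar\nu$ is still smaller than the right side. As $|\Delta H|/H=O(N^{-1/2})$, for small $\rho$ and large $N$ we have

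$$\mathcal GH^{-\theta}=\theta H^{-1-\theta}\left[-\mathcal GH+(1+o(1))\frac{1+\theta}{2H}\,\Gamma H\right]\le-\frac{c}{NH^{1+\theta}}. \tag{14}$$

Next we bound the second term of $F$ on all of $\mathcal C$. There $V\le L/2$, so $\alpha+\beta\ge cL$ by Lemma 2. From (6),

$$\mathcal GW^2\le-cLW^2+CW_N/N,\qquad\Gamma W^2\le CW_N^3/N.$$

From (7) and (9), $|\mathcal GL|\le C/N$ and $\Gamma L\le CL/N$. So

$$\mathcal GL^{-2}\le C/(NL^3),\qquad\Gamma L^{-2}\le C/(NL^5).$$

Apply the product rule, bound $\Gamma(W^2,L^{-2})$ by the Cauchy–Schwarz inequality, and use $W_N\le CL$. This gives

$$\mathcal G(W/L)^2\le L^{-2}\big(-cLW^2+CW_N/N\big)\le\frac{C}{N^2L^3}, \tag{15}$$

where the last step maximises over $W$.

Where $H\le\rho$, (14) and (15) give

$$\mathcal GF\le N^{-1-\theta/2}L^{-1-\theta}\big(-c+C(\sqrt NL)^{\theta-2}\big),$$

which is negative once $K_0$ is large. On the rest of $\mathcal C$ we have $L\ge\rho$, and so $\mathcal GF\le CN^{-1-\theta/2}$.

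Stop at $\tau$ or on first being outside $\mathcal C$. The stopped state lies in $\Omega$. A start in $\mathcal I_K$ has $F\le CK^{-\theta}$ and requires $N^{-1/2}\le(R+1)/K$. By Proposition 1, the expected final value of $F$ is therefore at most

$$CK^{-\theta}+CN^{-1-\theta/2}\,\mathbb E\tau\le CK^{-\theta}.$$

Outside $\mathcal C$ we have $F\ge\min\{\rho^2,K_0^{-\theta}\}$. Also $W>\delta$ implies $F>\delta^2$. Markov's inequality now proves (13).

*Step 5: after time $\tau$.* Start in $\Omega$ with $H=\infty$ and $W\le\delta\le1/4$. An extinct type never returns. So until $W$ reaches $2\delta$, Lemma 2 gives $\alpha+\beta\ge c$. By (6), for a small constant $\gamma>0$,

$$\mathcal Ge^{\gamma NW}\le e^{\gamma NW}\big(\gamma N\mathcal GW+\gamma^2N^2\,\Gamma W\big)\le e^{\gamma NW}(C-cNW)\le C'.$$

The probability that $W$ reaches $2\delta$ within time $e^{\gamma\delta N}$ is therefore at most $(1+C')e^{-\gamma\delta N}$. Until then $r\le C\sqrt\delta$. If the extinct type belongs to the first population, then $\hat\alpha=\bar\alpha$, and so $|\alpha-\bar\alpha|\le C\sqrt\delta$. The other case is the same.

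*Step 6: conclusion.* The upper bound in (i) follows from (5) and (11) with $M=1$. For the lower bound, take $\delta=1/4$, fix $K$ so that the right side of (13) exceeds $1/2$, and use (12) and the strong Markov property.

If $\Lambda\to\infty$, then (12) and (13) give $\liminf\phi\ge1-CK^{-\theta}$ for every $K$. If $\Lambda$ is bounded along a subsequence, choose $M\ge2\Theta_0$ along it. Then (11) keeps $\phi$ away from one. This proves (ii).

For (iii), note that $\Theta\ge K^2/2\ge1$ on $\mathcal I_K$. So (11) with $M=1$, together with (i), gives $\Pr(\mathcal A_K)\le C\phi$, where $C$ does not depend on $K$. Choose $\delta$ so that the bounds $C\sqrt\delta$ of Step 5 are at most $\varepsilon$. By (12), (13) and Step 5, the probability that the learners survive but the conclusion of (iii) fails is at most

$$N^{-2/3}+C\phi\,\big(\delta^{-2}K^{-\theta}+e^{-\gamma\delta N}\big).$$

Divide by $\phi$, which is at least $cN^{-1/2}$ by (i). Let $N\to\infty$, and then let $K\to\infty$. $\square$

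# 5 The $2\times2$ Case and a $3\times3$ Example

Take best-reply learners and a $2\times2$ game with no pure equilibrium. Label the strategies so that the first population wishes to match and the second to mismatch. With $e=(1,-1)$ we have $Pe=e$, $Qe=-e$ and $e\cdot Ae>0>e\cdot Be$. So A1 and A2 always hold, and A3 requires only that $z_1^*\ne w_1^*$ and $z_1^*+w_1^*\ne1$. For example, let

$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}1&2\\3&1\end{pmatrix}.$$

Then $z^*=(1/3,2/3)$ and $w^*=(1/2,1/2)$, so $\bar\alpha=2/3$ and $\bar\beta=3/4$. Start from any fixed interior shares, however small those of the learners. With probability tending to one, learners come to make up about two thirds of the first population or about three quarters of the second.

Next consider a zero-sum rock-scissors-paper game with arbitrary stakes $a_1,a_2,a_3>0$. Up to a constant added to all payoffs,

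$$A=B=\begin{pmatrix}0&a_3&-a_2\\-a_3&0&a_1\\a_2&-a_1&0\end{pmatrix}.$$

A1 holds with $\omega=1$, and the equilibrium is proportional to $(a_1,a_2,a_3)$. Best replies give $P\eta=(\eta_2,\eta_3,\eta_1)$. On $\mathbf R^3_0$,

$$m_1(\eta)=a_1(\eta_3^2-\eta_1\eta_2)+a_2(\eta_1^2-\eta_2\eta_3)+a_3(\eta_2^2-\eta_1\eta_3)=\tfrac12(a_1+a_2+a_3)|\eta|^2,$$

and $m_2$ is the same form. So A2 always holds. A3 holds whenever one of $a_2/a_1$, $a_3/a_2$, $a_1/a_3$ is strictly the largest.

In other games exact best replies can violate A2, for instance when two strategies have the same unique best reply. Noisy learners give examples of every size. Take a zero-sum game whose equilibrium is unique and completely mixed, and in which $z^*$ and $w^*$ each have a single smallest entry. Let $P_{ij}\propto e^{sa_{ij}}$ and $Q_{ji}\propto e^{sb_{ji}}$. If $\Pi$ is the orthogonal projection on $\mathbf R_0^n$, then

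$$m_1(\eta)=\frac sn|\Pi A\eta|^2+O(s^2|\eta|^2).$$

Uniqueness of equilibrium makes $\Pi A$ injective on $\mathbf R^n_0$, and $p^*$ tends to the uniform distribution as $s\to0$. The same is true in the second population. So A2 and A3 hold for all small $s>0$.

# 6 Discussion

In infinite populations, more responsive agents need not displace simpler ones, because their advantage vanishes at equilibrium (Stahl, 1993; Banerjee and Weibull, 1995; Hopkins, 1997). A finite population keeps being pushed away from equilibrium. In the games studied here learners live on these fluctuations, much as Levins (1979) proposed that a species may live on the variance of a resource. Since they also damp the fluctuations, each learner does better when there are fewer of them. Drift goes on until it removes a programmed type. After that, one strategy is supplied only by learners, and ordinary selection holds their share in place.

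The restrictions matter to the argument. A3 excludes standard Matching Pennies, where the rectangle (4) extends to the state in which everyone learns and the learning process itself need not converge. A1 excludes Shapley's game, in which $H$ is not conserved. We have also left aside discrete generations, mutation and costs of learning. The rough calculation in Section 4 suggests that drift should protect learners against costs of smaller order than $N^{-1/2}$, well above the usual threshold of $1/N$, but we have not proved this.
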